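\documentclass[12pt, draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Secure Multicast Theorem\\[-3mm]
for Acyclic Wiretap Networks of Type II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an acyclic multicast network with unit capacity edges, $t$ receivers
and min-cut $n$, in which a wiretapper reads any $\mu$ edges. El~Rouayheb,
Soljanin, and Sprintson showed that a coset code at the source, together with a
suitable linear network code, delivers $k\le n-\mu$ symbols in perfect secrecy
over a field whose size does not depend on the size of the network. Their proof
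imports a bound on the number of encoding edges, which is obtained by rerouting
flows. We give a short and self-contained proof of their theorem in which a
dimension count replaces the rerouting. If the flows are chosen minimally and
errors are added where two given paths are forced to merge, then the two
corresponding receivers can jointly recover the source vector and all the
errors. They hold $2n$ symbols, so there are at most $n$ such places. The proof
uses only Menger's theorem and linear algebra.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be an acyclic network with unit capacity edges, in which a source
$\sigma$ is separated from each of the receivers $R_1,\dots,R_t$ by a minimum
cut of size $n$. The source has a message of $k\ge1$ symbols of $\F_q$. Every
receiver must recover it, while a wiretapper who chooses $\mu\le n-k$ edges and
reads their contents must learn nothing about it. The question is how large $q$
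has to be.

Cai and Yeung \cite{CY02} introduced this problem and solved it over
sufficiently large fields, with a bound that grows as $\binom{|E|}{\mu}$.
El~Rouayheb, Soljanin, and Sprintson \cite{RSS} approached it through the coset
codes of Ozarow and Wyner \cite{OW}. Their main result comes in three steps.
They give a condition under which a network code preserves the secrecy of a
coset code \cite[Thm.~1]{RSS}. They meet this condition for
$q\ge\binom{|E|-1}{\mu-1}+t$ by adapting the algorithm of Jaggi \emph{et al.}
\cite{Jaggi}; see \cite[Thm.~2]{RSS}. Finally, they replace $|E|-1$ by
$2n^3t^2$, which removes the size of the network from the bound
\cite[Cor.~1]{RSS}.\footnote{We use the numbering of the 2009 arXiv version.
The corollary is printed there with $2k^3t^2$, although the argument before it
derives $2n^3t^2$. Example~\ref{ex:misprint} shows that the printed form is
false.}

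Most of the difficulty is in the last step, where \cite{RSS} relies on the work
of Langberg, Sprintson, and Bruck \cite{LSB06,LSB09} on minimal networks. That
work bounds the number of edges on which packets have to be combined. The
shortest earlier proof of such a bound that we know is due to Han \cite{Han}. He
decomposes two flows into alternating paths and shows that, if the flows merge
too often, one of them can be rerouted.

We prove all three steps from scratch. We show that, for every parity check
matrix of rank $k$ at the source, a secure network code exists as soon as
\begin{equation}\label{eq:main}
q\ \ge\ \binom{N-1}{\mu-1}+t,
\qquad\text{where}\quad
N=\min\Bigl\{|E|,\ nt+n^3\binom{t}{2}\Bigr\}.
\end{equation}
Here and below the binomial coefficient with lower index $\mu-1$ is zero when
$\mu=0$. Both bounds above follow, since $N\le n^3t^2$. For the first two steps
we use known arguments, in a short and complete form. Our contribution is the
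third step, in which the network code itself is used to count the places where
the flows merge. The resulting number, $n^3\binom t2$, is the same as Han's, but
it now comes from the injectivity of one linear map.

Section~\ref{sec:wtn} describes the model and derives the secrecy condition.
Section~\ref{sec:design} constructs a secure code along any given flows.
Section~\ref{sec:size} contains the dimension count and completes the proof.
Section~\ref{sec:con} compares it with earlier work, and Section~\ref{sec:conc}
concludes.

\section{Wiretap Network II}\label{sec:wtn}
Fix a $k\times n$ matrix $\cH$ of rank $k$ over $\F_q$. The \emph{coset code}
defined by $\cH$ encodes a message $S\in\F_q^k$ as a uniformly random solution
$Y\in\F_q^n$ of $\cH Y=S$.

A \emph{linear network code} assigns to each edge $e$ a row vector
$c_e\in\F_q^n$, and $e$ carries the symbol $c_eY$. Unless $e$ leaves $\sigma$,
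the vector $c_e$ must be a linear combination of the vectors on the edges
entering the tail of $e$. The code is \emph{feasible} if the vectors entering
each receiver span $\F_q^n$. Each receiver then recovers $Y$, and hence $S$.

For $W\subseteq E$, let $Z_W$ be the symbols on $W$ and let $\spn{W}$ be the
span of the vectors $c_e$, $e\in W$. Write $\spn{\cH}$ for the row space of
$\cH$. If $S$ is uniform then so is $Y$, and the entropy of a linear function of
$Y$, taken to base $q$, equals its rank. Hence
\begin{equation}\label{eq:equiv}
H(S|Z_W)=\dim\bigl(\spn{\cH}+\spn{W}\bigr)-\dim\spn{W}
        =k-\dim\bigl(\spn{\cH}\cap\spn{W}\bigr).
\end{equation}
When the intersection is zero, $Z_W$ therefore has the same conditional
distribution for every message, and so it is independent of $S$ however $S$ is
distributed. On the other hand, in a feasible code some $n-k+1$ edges entering
$R_1$ carry independent vectors, and their span must meet $\spn{\cH}$
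nontrivially. We have obtained \cite[Thm.~1]{RSS}, without needing the
assumption that $\cH$ defines an MDS code.

\begin{theorem}\label{th:cond}
Use the coset code defined by $\cH$ with a feasible linear network code such that
\begin{equation}\label{eq:cond}
\spn{\cH}\cap\spn{W}=\{0\}\quad\text{for all $W\subseteq E$ with $|W|\le\mu$.}
\end{equation}
Then every receiver recovers $S$, and the symbols on any $\mu$ or fewer edges
are independent of $S$. If $S$ is uniform, a wiretapper who may read more than
$n-k$ edges can bring the uncertainty about $S$ below $k$.
\end{theorem}

\section{Network Code Design}\label{sec:design}
We will use Menger's theorem in the following form. For vertex sets $X$ and $T$
of a finite digraph, the largest number of vertex-disjoint paths from $X$ to $T$
equals the smallest size of a vertex set that meets all paths from $X$ to $T$.
Paths with a single vertex are allowed.

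Applied to the line graph of $G$, the theorem gives for each receiver $R_j$ a
\emph{flow} $F_j$, that is, a set of $n$ edge-disjoint paths from $\sigma$ to
$R_j$. Fix any such flows, and let $T_j$ be the set of last edges of the paths
of $F_j$. An edge is \emph{used} if it lies on one of the $nt$ paths. If $f$
comes immediately before $e$ on one of them, we call $(f,e)$ a \emph{turn} and
$f$ a \emph{predecessor} of $e$.

A used edge is a \emph{source}, \emph{forwarding} or \emph{merging} edge
according as it has no predecessor, exactly one, or more than one. The source
edges are the used edges that leave $\sigma$. Source and merging edges together
are the \emph{encoding} edges. Their number $L$ satisfies $n\le L\le|E|$.

Suppose that $q\ge\binom{L-1}{\mu-1}+t$. Set all vectors $c_e$ to zero, and
visit the used edges in a topological order. We maintain two invariants:
\begin{itemize}
\item[(I1)] for each $j$, the last visited edges of those paths of $F_j$ that
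have been started carry linearly independent vectors;
\item[(I2)] the current vectors satisfy \eqref{eq:cond}.
\end{itemize}
A forwarding edge copies the vector of its predecessor, which preserves both.

At an encoding edge $e$, let $U$ be the span of the vectors of its predecessors,
or $U=\F_q^n$ if $e$ is a source edge. List the following subspaces:
\begin{enumerate}
\item for each flow $F_j$ with a path through $e$, the span $K_j$ of the vectors
on the last visited edges of its other paths;
\item for each set $W$ of $\mu-1$ encoding edges other than $e$, the space
$K_W=\spn{\cH}+\spn{W}$.
\end{enumerate}
There are at most $q$ of them, and each has dimension less than $n$. Those that
do not contain $U$ cover at most $1+q(|U|/q-1)<|U|$ of its vectors (note that
$U\ne\{0\}$ by (I1)). We can thus choose $c_e\in U$ so that
\begin{equation}\label{eq:rule}
\text{a listed subspace contains $c_e$ only if it contains $U$.}
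\end{equation}

To check (I1), observe that $K_j$ does not contain $U$. For a source edge this
holds by dimension. Otherwise, by (I1), $K_j$ misses the vector of the edge that
precedes $e$ in $F_j$. So $c_e\notin K_j$, as required.

To check (I2), we may assume $\mu\ge1$. Every nonzero vector assigned earlier
appears on an encoding edge other than $e$, so it is enough to consider the sets
$W\cup\{e\}$ with $W$ as in the list. If $c_e\notin K_W$, then
$\spn{\cH}\cap\spn{W\cup\{e\}}=\spn{\cH}\cap\spn{W}=\{0\}$. If $c_e\in K_W$,
then $U\subseteq K_W$. Thus $e$ is not a source edge, and each predecessor $f$
has $c_f=h+w$ with $h\in\spn{\cH}$ and $w\in\spn{W}$. Now (I2) for $W\cup\{f\}$
forces $h=0$. Hence $U\subseteq\spn{W}$, and adding $e$ to $W$ does not change
its span.

When all used edges have been visited, the invariants give the following.

\begin{lemma}\label{lem:code}
Suppose that $k+\mu\le n$, that the flows have $L$ encoding edges, and that
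$q\ge\binom{L-1}{\mu-1}+t$. Then some linear network code over $\F_q$ satisfies
\eqref{eq:cond} and places a basis of $\F_q^n$ on every $T_j$. In this code, the
vector of each forwarding or merging edge is a linear combination of the vectors
of its predecessors.
\end{lemma}

\section{Encoding Edges and Alphabet Size}\label{sec:size}
It remains to find flows for which $L$ is small. We choose $F_1,\dots,F_t$ so
that the number of distinct turns is as small as possible.

Let $D$ be the acyclic digraph whose vertices are the used edges and whose arcs
are the turns. Deleting any one arc from $D$ leaves, for some $i$, fewer than
$n$ vertex-disjoint paths from the source edges to $T_i$; otherwise there would
be $t$ flows with fewer turns. The deleted turn then lies on a path $P$ of
$F_i$, and we say that $P$ \emph{owns} it. Every turn thus has at least one
owner. Since the paths of one flow are edge-disjoint, owners of distinct turns
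into the same edge belong to different flows.

Take a code as in Lemma~\ref{lem:code}, over any field $\F$ that is large
enough. It serves only to count merging edges, so the size of $\F$ will not
enter the result. Write $c_e=\sum_f\alpha_{fe}c_f$, where $f$ ranges over the
predecessors of $e$. We run this code on an input $y\in\F^n$ with additive
errors $\varepsilon_e$. A source edge then carries $z_e=c_ey$, and any other
used edge carries
\begin{equation}\label{eq:err}
z_e=\sum_f\alpha_{fe}z_f+\varepsilon_e .
\end{equation}

\begin{example}[Butterfly Network]
Let the merging edge of the butterfly network carry $y_1+y_2+\varepsilon$. Both
receivers see this symbol. One of them also sees $y_1$ and the other sees $y_2$.
Each receiver thus knows the output of the merging edge and all but one of its
inputs, and together they find $\varepsilon$. The next lemma shows that the same
happens at every merging edge, even when errors were added earlier on the
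owner's path.
\end{example}

\begin{lemma}\label{lem:one}
Let $P\in F_i$ own the turn $(a,x)$. Suppose that errors occur only on $x$ and
on edges of $P$ before $x$. If $z$ vanishes on $T_i$, then it vanishes on $x$
and on every predecessor of $x$ other than $a$.
\end{lemma}
\begin{IEEEproof}
Let $D'$ be $D$ without the arc $(a,x)$. By Menger's theorem, some set $C$ of at
most $n-1$ used edges meets all paths of $D'$ from the source edges to $T_i$. It
meets each of the other $n-1$ paths of $F_i$, so $|C|=n-1$ and $C$ avoids $P$.

Let $B$ be the set of used edges that cannot be reached from a source edge by a
path of $D'$ avoiding $C$. Then $B$ contains $C$ and $T_i$. It contains $x$,
because the rest of $P$ leads from $x$ to $T_i$, and it contains no edge of $P$
before $x$. By the definition of $B$, an edge of $B\setminus C$ is not a source
edge, and all its in-neighbors in $D'$ lie in $B$. In particular, $B$ contains
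all predecessors of $x$ other than $a$.

Each edge of $B\setminus(C\cup\{x\})$ is thus free of error and computes its
symbol from earlier edges of $B$. So the symbols on $B$ are given by a fixed
linear function of the $n$ symbols on $C\cup\{x\}$. The resulting map
$\F^{C\cup\{x\}}\to\F^{T_i}$ is onto, since transmissions without errors already
produce every vector on $T_i$. Both spaces have dimension $n$, so the map is
one-to-one. Hence, if $z$ vanishes on $T_i$, it vanishes on $C\cup\{x\}$ and
then on all of $B$.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
Let $P\in F_i$ and $Q\in F_j$, with $i\ne j$. Let $M$ be the set of edges $x$
for which $P$ owns a turn $(a,x)$ and $Q$ owns a turn $(b,x)$ with $a\ne b$.
Then $|M|\le n$.
\end{lemma}
\begin{IEEEproof}
Allow errors on $M$ only, and consider the linear map
\[
\F^n\times\F^M\longrightarrow\F^{T_i}\times\F^{T_j},
\qquad (y,\varepsilon)\longmapsto\bigl(z|_{T_i},\,z|_{T_j}\bigr).
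\]
Let $(y,\varepsilon)$ be in its kernel. If $\varepsilon\ne0$, let $x$ be the
last edge in topological order with $\varepsilon_x\ne0$. All other errors
precede $x$ on both $P$ and $Q$. By Lemma~\ref{lem:one} for $P$, the symbols on
$x$ and on its predecessors other than $a$ are zero. By Lemma~\ref{lem:one} for
$Q$, so is the symbol on $a$. Then \eqref{eq:err} gives $\varepsilon_x=0$, a
contradiction. Thus $\varepsilon=0$, and $y=0$ because $T_i$ carries a basis.
The map is one-to-one, so $n+|M|\le2n$.
\end{IEEEproof}

Every merging edge lies in the set $M$ of one of the $n^2\binom t2$ pairs of
paths from different flows. There are therefore at most $n^3\binom t2$ merging
edges. There are at most $nt$ source edges, so $L\le N$, with $N$ as in
\eqref{eq:main}. Applying Lemma~\ref{lem:code} to these flows over $\F_q$, and
then Theorem~\ref{th:cond}, we arrive at the main result.

\begin{theorem}\label{th:main}
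Let $G=(V,E)$ be an acyclic network with unit capacity edges and min-cut $n$
from the source to each of $t$ receivers. Let $k\ge1$ and $0\le\mu\le n-k$, and
let $q$ be a prime power satisfying \eqref{eq:main}. Then for every $k\times n$
matrix $\cH$ of rank $k$ over $\F_q$ there is a feasible linear network code
over $\F_q$ that satisfies \eqref{eq:cond}. Together with the coset code defined
by $\cH$, it multicasts $k$ symbols in perfect secrecy against a wiretapper who
reads any $\mu$ edges.
\end{theorem}

Since $N\le|E|$ and $N\le n^3t^2$, we recover the two bounds of \cite{RSS}.

\begin{corollary}
For $G$, $k$ and $\mu$ as in Theorem~\ref{th:main}, secure multicast at rate $k$
is possible over every field $\F_q$ with
\[
q\ge\binom{|E|-1}{\mu-1}+t
\qquad\text{or}\qquad
q\ge\binom{2n^3t^2}{\mu-1}+t .
\]
\end{corollary}

\begin{example}[Parallel Edges]\label{ex:misprint}
In the second bound $n$ cannot be replaced by $k$. Join the source to one
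receiver by $n=19$ parallel edges, and take $k=2$ and $\mu=17$. Then
$\binom{2k^3t^2}{\mu-1}+t=2$. Suppose there were a secure binary code for a
uniform message. Take a word $y$ that is sent with positive probability, and any
two positions. Given the other $17$ bits of $y$, all four messages remain
possible. So the four ways of filling in the two positions all occur, and they
decode to distinct messages. It follows that $y$ and the $19$ words at Hamming
distance one from it decode to $20$ distinct messages, whereas there are only
four.
\end{example}

\section{Connections with Other Proofs}\label{sec:con}

\subsection{Coset Codes and Greedy Code Design}
Equation~\eqref{eq:equiv} is the usual rank computation for coset codes; see
\cite{OW,RSS,SK}. Invariant (I1) is that of Jaggi \emph{et al.} \cite{Jaggi},
and the idea of adding a secrecy invariant to it is from \cite{RSS}.
Rule~\eqref{eq:rule} is the generic choice of Li, Yeung, and Cai \cite{LYC},
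restricted to a short list of subspaces. It also covers wiretap sets with
dependent vectors, which \cite{RSS} sets aside. Working in the line graph of the
flows follows Fragouli and Soljanin \cite{FS}.

\subsection{Minimal Networks and Rerouting}
Passing to a minimal configuration and looking at two receivers at a time are
ideas of Langberg \emph{et al.} \cite{LSB06}. The language of ownership is
borrowed from work on reachability preservers \cite{AB}. Counting mergings for
each pair of paths appears in \cite{Han} and in the work of Xu, Shang, and Han
\cite{XSH}, who also obtain sharper constants for two flows.

The closest argument is Han's \cite[Lemma~2.7 and Thm.~2.1]{Han}. It deletes the
segments shared by two flows, reverses what remains of one flow, and splits the
resulting graph into alternating paths. From a cycle, or from an alternating
path that visits the same pair of flow paths twice, a case analysis produces a
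rerouting with fewer mergings. A separate induction passes from two flows to
$t$, because rerouting one flow affects its mergings with the others.

Lemmas~\ref{lem:one} and~\ref{lem:two} take the place of the auxiliary graph,
the decomposition, the case analysis and the induction. Their one additional
ingredient is a feasible linear code, which the theorem requires us to construct
in any case. Additive errors on edges are the standard model of network error
correction \cite{YC06}, but we have not seen them used to count mergings. The
code is also built on $G$ itself, so the transfer from an auxiliary network that
\cite{RSS} takes from \cite{LSB09} is not needed.

\subsection{Other Secure Network Codes}
Guang and Yeung \cite{GY} reduce the field size by grouping wiretap sets
according to their minimum cuts, which gives bounds that depend on the topology.
Silva and Kschischang \cite{SK} avoid counting encoding edges by using
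rank-metric codes over an extension, of degree at least $n$, of the field of the
network code. Their alphabet is independent of the size of the network. However,
it is exponential in $n$ and is not a prime field when $n\ge2$, so their result
does not imply Theorem~\ref{th:main}.

In fact, some count of the kind made in Section~\ref{sec:size} is implicit in
Theorem~\ref{th:main}. Take $\mu=2$ and $k=n-2$. By \eqref{eq:cond}, any two
independent coding vectors stay independent in the plane $\F_q^n/\spn{\cH}$. The
whole network then carries at most $q+1$ nonzero coding vectors up to scalar
multiples.

\section{Conclusion}\label{sec:conc}
We gave a self-contained proof that coset coding secures an acyclic unit
capacity multicast network at any rate $k\le n-\mu$, over every field that
satisfies \eqref{eq:main}. The independence from the size of the network comes
down to the inequality $n+|M|\le2n$: two receivers cannot decode more symbols
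than they receive. The argument does not determine the smallest sufficient
field. Nor does it close the gap between the $n^3\binom t2$ merging edges
allowed here and the $\Omega(n^2t)$ required by the examples of \cite{LSB06}.

\end{document}
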